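# A Vanishing Optimality Gap for Scarf's Rule in the Multi-period Loss-Averse Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A newsvendor orders in $T$ periods, values cumulative profit by a loss-averse utility function, and knows only the mean and variance of each demand given the past. We prove that Scarf's risk-neutral rule falls short of the optimal adaptive policy by $O(T^{-1/2})$ *in total over the horizon*, uniformly in the reference point. This holds for every utility function, concave or not, whose derivative is positive, bounded away from zero and of bounded variation. The data must be uniformly nondegenerate; in particular, Scarf's orders must be positive. The rate is the best possible in this class. For stationary data and a known smooth demand distribution, the corresponding gap is asymptotically an explicit positive multiple of the entropy of marginal utility, so it does not vanish uniformly. Among smooth, superlinear dispersion measures with positive curvature, the variance is the only one for which the gap always vanishes.

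**Keywords** Robust optimization · Newsvendor problem · Loss aversion · Scarf's rule · Dynamic programming

**Mathematics Subject Classification** 90B05 · 90C39 · 90C47

## 1 Introduction

A loss-averse decision maker weighs a shortfall below a reference point more heavily than an equal surplus [1]. The consequences depend on how many outcomes are added up before the comparison is made [2]. An inventory manager may order every day but be judged on the profit of a quarter or a year.

When the demand distribution is known, risk aversion and loss aversion reduce the newsvendor's order [3, 4]. Over several periods, the optimal order generally depends on accumulated wealth [5]. One must then elicit the utility function and solve a dynamic program.

Scarf [6] found the max-min order of a risk-neutral newsvendor who knows only the mean and variance of demand; see also Gallego and Moon [7]. Yu, Zhai and Chen [8], building on the three-piece bound of Natarajan and Zhou [9], added loss aversion and obtained a five-case formula for one period. Their experiments indicated that loss aversion acts in much the same way with and without knowledge of the distribution. Single-period rules are also known for the mean–standard deviation criterion [10] and for distortion criteria [11, 12]. For several periods, Xin and Goldberg [13] studied the risk-neutral model with moment constraints, and Chen and Sun [14] described the structure of optimal policies under risk and ambiguity aversion.

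Two questions raised in [8] remain unanswered when utility is attached to the profit of many periods:

> Does a rule as simple as Scarf's serve a loss-averse newsvendor? Does loss aversion act differently when the distribution is unknown?

For long horizons and nondegenerate data, we answer both questions positively. The rule is Scarf's own. It uses neither the utility function, nor the reference point, nor the profit earned so far. Nevertheless, its total optimality gap is $O(T^{-1/2})$ whenever marginal utility has bounded variation and a positive lower bound.

This is not a consequence of averaging alone. For stationary data and a profit target near the expected profit, the gap of the critical-fractile rule under a known smooth distribution has a positive limit. A positive limit also occurs, for suitable data, under every other dispersion measure in the smooth class that we consider.

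The closest asymptotic work known to us is that of Chen, Epstein and Zhang [15, 16]. They use nonlinear central limit theorems to evaluate repeated choices under loss aversion and other risk attitudes, on the scale $\sqrt T$. All the gaps studied here are invisible on that scale, and we need an expansion with error $O(T^{-1/2})$. Its one-period part perturbs the touching-parabola duality of [6, 8, 9]. Its multi-period part combines Edgeworth-type corrections with the comparison argument for monotone schemes, in the spirit of Barles and Souganidis [17].

Section 2 describes the model, and Sect. 3 states the results. Section 4 evaluates them on the examples of [8], and Sect. 5 concludes. The appendices contain the proofs.

## 2 Multi-period Robust Newsvendor Model with Loss Aversion

An order $q\ge0$ and a demand $D\ge0$ yield the profit

$$\pi(q,D)=mD-h(q-D)_+-b(D-q)_+,\qquad h,b>0 .$$

The *basic model* is that of [8], with price $p$, cost $c$ and salvage value $s$. It has $m=b=p-c$ and $h=c-s$. Other values of $b$ describe shortage penalties or emergency supply. Put

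$$\theta=\frac b{h+b},\qquad \bar m=m+\frac{h-b}2 .$$

The demand distribution lies in a set $\Gamma$ of distributions on $[0,\infty)$. We consider three types of information. Throughout, smooth means $C^\infty$.

- **(MV) Mean and variance.** $\Gamma$ consists of all distributions with mean $\mu$ and variance $\sigma^2>0$. We assume Scarf's condition for a positive order, $\mu>\sigma\sqrt{h/b}$. We also assume $\bar m\neq0$, which is automatic in the basic model.
- **(K) Known distribution,** in the basic model. Here $\Gamma=\{F\}$, where $F$ has a finite mean and a smooth positive density near a point $q^0>0$ with $F(q^0)=\theta$.
- **(MD) Mean and dispersion,** in the basic model (cf. [18]). Here $\Gamma=\{F:ED=\mu,\ E\varphi(D)=d\}$. The function $\varphi$ is continuous on $[0,\infty)$ and smooth with $\varphi''>0$ on $(0,\infty)$, and $\varphi(x)/x\to\infty$. In place of Scarf's condition, we assume that $\Gamma$ contains a distribution with masses $\theta,1-\theta$ at two points $0<x_0<x_1$.

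The following lemma describes the risk-neutral problem. It is proved in Appendix 1.

**Lemma 2.1** *For each type, $v(q):=\inf_{F\in\Gamma}E\pi(q,D)$ has a unique maximizer $q^0$. It is smooth near $q^0$, and $k:=-v''(q^0)>0$. For $q$ near $q^0$, a unique $F_q\in\Gamma$ attains the infimum, and the standard deviation $\tau(q)$ of $\pi(q,D)$ under $F_q$ is smooth and positive.*

We write $v=v(q^0)$ and $\tau=\tau(q^0)$. For type (MV), $q^0$ is Scarf's order:

$$q^0=\mu+\frac\sigma2\Big(\sqrt{b/h}-\sqrt{h/b}\Big),\qquad v=m\mu-\sigma\sqrt{hb}.$$

Let $\mathcal U(\lambda,B)$ be the class of Lipschitz functions $u:\mathbb R\to\mathbb R$ such that $1\le u'\le\lambda$ and $u'$ has total variation at most $B$. The loss-averse utility function of [8],

$$u_\lambda(x)=\min\{x,\lambda x\},$$

belongs to $\mathcal U(\lambda,\lambda-1)$. These classes also allow several reference points and convex segments.

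Number the periods backwards, so that period $n$ is followed by $n$ further periods. The data may depend on $n$. Let $w$ be current wealth minus the reference point. Starting from $V_0=W_0=u$, define

$$V_{n+1}(w)=\sup_{q\ge0}\ \inf_{F\in\Gamma_n}E\,V_n\big(w+\pi_n(q,D)\big),\tag{M1}$$

$$W_{n+1}(w)=\inf_{F\in\Gamma_n}E\,W_n\big(w+\pi_n(q_n^0,D)\big).\tag{M2}$$

This is the dynamic programming formulation of the robust problem [13], in which $\Gamma_n$ constrains the conditional distribution of demand given the past. The optimal worst-case expected utility is $V_T$, and the risk-neutral rule earns $W_T$. We study the total gap

$$\Delta_T(w):=V_T(w)-W_T(w)\ge0 .$$

Since $u'\ge1$, a single payment of $\Delta_T(w)$ compensates the newsvendor for using the risk-neutral rule in all $T$ periods.

*Remark 2.1* In the basic model of type (MV), with $T=1$, $w=0$ and $u=u_\lambda$, (M1) is the model of [8].

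## 3 Optimality of Scarf's Order Policy

Our main result is the following.

**Theorem 3.1** *Suppose that all periods are of type (MV), and that their data $(m,h,b,\mu,\sigma)$ lie in a fixed compact set on which the assumptions of that type hold.*

*(i) There is a constant $C$, depending only on this set, $\lambda$ and $B$, such that*

$$0\le\Delta_T(w)\le\frac C{\sqrt T}\qquad\text{for all }T\ge1,\ w\in\mathbb R,\ u\in\mathcal U(\lambda,B).$$

*(ii) If the data are stationary and $\lambda>1$, there is a concave $u\in\mathcal U(\lambda,\lambda-1)$, a Gaussian smoothing of $u_\lambda$, for which $\liminf_{T\to\infty}\sqrt T\,\Delta_T(-Tv)>0$.*

Loss aversion itself does not become negligible. For stationary data, $u=u_\lambda$ with $\lambda>1$, and $w=-Tv$, the expansion in Appendix 2 shows that it lowers the value by an amount of order $\sqrt T$. The theorem says that adapting the orders recovers only $O(T^{-1/2})$ of this amount.

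*Remark 3.1* Part (i) covers storable goods with backorders, zero lead time and a constant purchase cost, with initial and terminal stock valued at that cost. Then $q$ is an order-up-to level, and $h,b$ are the holding and backorder costs. Carried-over stock only restricts the available levels, and negative levels are dominated by zero, so $V_T$ bounds the optimal value from above. Scarf's levels are feasible if they do not decrease over time and the initial stock does not exceed the first of them. In that case they earn $W_T$.

The next theorem compares the three types of information. For a positive random variable $Z$, write $\operatorname{Ent}(Z)=E[Z\log Z]-EZ\log EZ$.

**Theorem 3.2** *Let the data be stationary and of type (MV), (K) or (MD). Let $X$ be normal with mean $w+Tv$ and variance $T\tau^2$. Then, uniformly in $w\in\mathbb R$ and $u\in\mathcal U(\lambda,B)$,*

$$\Delta_T(w)=\Lambda\operatorname{Ent}\big(u'(X)\big)+O\Big(\frac{\log T}{\sqrt T}\Big),\qquad \Lambda:=\frac{\tau'(q^0)^2}{k}.$$

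*For type (MV), $\Lambda=0$. For type (K),*

$$\Lambda=\frac{(p-s)(1-\theta)^2\,\big(E(q^0-D)_+\big)^2}{F'(q^0)\operatorname{Var}\min\{q^0,D\}}>0.\tag{1}$$

Both theorems are proved in Appendix 3. For $u=u_\lambda$ and $r=P(X<0)$, the entropy is

$$r\lambda\log\lambda-\big(1+r(\lambda-1)\big)\log\big(1+r(\lambda-1)\big).\tag{2}$$

If $\lambda>1$, this stays away from zero as long as $w+Tv=O(\sqrt T)$.

The reason that $\Lambda$ vanishes for type (MV) is elementary. We have

$$\pi(q,D)=\bar mD-\frac{h+b}2|D-q|+\frac{b-h}2q.\tag{3}$$

Scarf's worst-case distribution has two atoms placed symmetrically about $q$, so $|D-q|$ is deterministic. Hence $\tau(q)=|\bar m|\sigma$ for all $q$ near $q^0$. A slightly smaller order reduces the variance of profit under a known distribution, but not under Scarf's worst case. This property singles out the variance.

**Theorem 3.3** *Let $u=u_\lambda$ with $\lambda>1$, and let $\varphi$ be as in (MD). Then $\sup_w\Delta_T(w)\to0$ for all stationary data of type (MD) with this $\varphi$ if and only if $\varphi$ is a quadratic polynomial.*

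The proof is in Appendix 4. When risk aversion does not fade with wealth, the difference between the types appears in the gap per period.

**Corollary 3.1** *Consider the stationary basic model of any of the three types, with $u(x)=-e^{-ax}$. As $a\downarrow0$, the certainty equivalents of $V_T$ and $W_T$ differ by $T\big(\tfrac12\Lambda\tau^2a^2+O(a^3)\big)$. For type (MV), they differ by $O(Ta^4)$. Both estimates are uniform in $T$.*

This follows from the one-period expansion behind Theorem 3.2; see Appendix 3. Finally, the gap can be exactly zero.

**Theorem 3.4** *Consider the stationary basic model of type (MV), with $u=u_\lambda$. Define*

$$K=(p-s)q^0,\qquad \delta=\frac{(p-s)\sigma}2\sqrt{\frac hb},\qquad w_\lambda=\frac{4K^2}\delta\log\Big(1+2\sqrt{(\lambda-1)K/\delta}\Big).$$

*If $w+T(v-\delta)\ge w_\lambda$, then $V_T(w)=W_T(w)=w+Tv$.*

The proof is in Appendix 5. The number $v-\delta$ is the profit at the lower atom of Scarf's distribution. If it is positive and $w=0$, Scarf's rule is exactly optimal once $T$ exceeds a threshold that is $O(\log\lambda)$ for large $\lambda$.

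## 4 Numerical Illustration

For a known uniform distribution with standard deviation $\sigma$, formula (1) becomes

$$\Lambda=2\sqrt3\,\sigma(p-s)\frac{3\theta(1-\theta)^2}{4-3\theta}.$$

Table 1 uses the two parameter settings of [8]. The target is the risk-neutral value of the respective model, so $w=-Tv$ and $r=1/2$ in (2).

**Table 1** The limit of $\Delta_T(-Tv)$, rounded to integers

| No. | $(c,p,s,\mu,\sigma)$ | Uniform, $\lambda=2$ | Uniform, $\lambda=5$ | (MV), any $\lambda$ |
|---|---|---|---|---|
| I | (35.1, 50.3, 25.0, 900, 122) | 119 | 1017 | 0 |
| II | (28.0, 32.0, 15.1, 1200, 170) | 106 | 911 | 0 |

For type (MV), $v-\delta$ is about $10910$ in setting I and $999$ in setting II. With the reference point zero, Theorem 3.4 therefore applies to both settings for all sufficiently long horizons.

## 5 Conclusions

Under the assumptions of Sects. 2 and 3, we have found the following.

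1. With known conditional means and variances, Scarf's rule is within $O(T^{-1/2})$ of optimal, simultaneously for all utility functions in $\mathcal U(\lambda,B)$ and all reference points.
2. With a known smooth distribution, adapting the orders to loss aversion has a positive limiting value when the target is near the expected profit.
3. Within the class (MD), only the variance always makes this value vanish.

Several questions are left open. The lower bound in Theorem 3.1 is proved for a smoothed utility function, and not for $u_\lambda$ itself. Our model lets the demand distribution depend on the past, so it does not treat independent demands with a fixed unknown distribution, where learning is possible. Positive lead times and power-type value functions are also outside our assumptions.

## Appendix 1

We first analyze one period. Fix $\lambda\ge1$ and $\bar q>q^0$, and define

$$SG(w)=\sup_{0\le q\le\bar q}\inf_{F\in\Gamma}E\,G(w+\pi(q,D)-v),\qquad \tilde SG(w)=\inf_{F\in\Gamma}E\,G(w+\pi(q^0,D)-v).$$

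Both operators are monotone.

**Lemma A.1** *There are constants $\varepsilon,K_0,C>0$ and smooth functions $\Phi,\tilde\Phi$ near $0\in\mathbb R^4$ with the following property. Let $G$ be smooth with $1/4\le G'\le\lambda+1$, and put $z_j=G^{(j)}(w)/G'(w)$ and $z=(z_2,\dots,z_5)$. If $|z|\le\varepsilon$, then*

$$|SG(w)-G(w)-G'(w)\Phi(z)|\le C\sup_{|y|\le K_0}|G^{(6)}(w+y)|,\tag{4}$$

*and the same holds for $\tilde S,\tilde\Phi$. Moreover, $\tilde\Phi(0)=0$, $\partial_{z_2}\tilde\Phi(0)=\tau^2/2$, and*

$$\Phi-\tilde\Phi=\chi\ell^2,\qquad \chi(0)=\frac1{2k},\quad \ell(0)=0,\quad \partial_{z_2}\ell(0)=\tau\tau'(q^0),\tag{5}$$

*with $\chi,\ell$ smooth. For type (MV),*

$$\partial_{z_2}\ell(0)=0,\qquad \partial_{z_3}\ell(0)=\bar m^3\sigma^2/3\ne0,\tag{6}$$

*and all constants and derivative bounds are uniform on compact sets of data.*

*Proof of Lemmas 2.1 and A.1* Put $R_z(y)=y+\sum_{j=2}^5z_jy^j/j!$. For $|y|\le K_0$, Taylor's formula gives

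$$G(w+y)=G(w)+G'(w)R_z(y)+O\Big(\sup_{|y'|\le K_0}|G^{(6)}(w+y')|\Big).\tag{7}$$

We first construct a smooth function $U(q,z)$ near $(q^0,0)$ such that, up to the error in (7),

$$\inf_{F\in\Gamma}E\,G(w+\pi(q,D)-v)=G(w)+G'(w)U(q,z).\tag{8}$$

**Step 1: Type (K).** The profit is bounded for $q\le\bar q$, so we take $U(q,z)=E\,R_z(\pi(q,D)-v)$. This function is smooth because the density is smooth near $q^0$. We have $v'(q)=b-(h+b)F(q)$ and $k=(h+b)F'(q^0)$. Lemma 2.1 follows, since $v(\cdot)$ is concave and $\min\{q,D\}$ is not constant.

**Step 2: Types (MD) and (MV).** In the latter case take $\varphi(x)=x^2$. Let

$$\pi^-(q,x)=(m+h)x-hq,\qquad \pi^+(q,x)=(m-b)x+bq$$

be the two pieces of $\pi$. We seek a function $g(x)=y_0+y_1x-y_2\varphi(x)$ and numbers $x_0,x_1,\rho$ such that:

- $g$ is tangent to $R_z(\pi^-(q,\cdot)-v)$ at $x_0$;
- $g$ is tangent to $R_z(\pi^+(q,\cdot)-v)$ at $x_1$;
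- the distribution with masses $\rho,1-\rho$ at $x_0,x_1$ belongs to $\Gamma$.

These are six equations in six unknowns. Write

$$L=x_1-x_0,\quad A_0=\frac{\varphi(x_1)-\varphi(x_0)}L-\varphi'(x_0)>0,\quad A_1=\varphi'(x_1)-\frac{\varphi(x_1)-\varphi(x_0)}L>0 .$$

At $z=0$, the tangency equations determine $g$, with $y_2=(h+b)/(A_0+A_1)>0$. They also require the tangents to $\varphi$ at $x_0,x_1$ to meet at $q$, that is, $q-x_0=LA_1/(A_0+A_1)$.

By assumption, $\Gamma$ contains a two-point distribution with $\rho=\theta$ and $x_0>0$. For type (MV), it has $x_0=\mu-\sigma\sqrt{h/b}$. It gives a solution at $z=0$. We provisionally denote its order by $q^0$ and its expected profit by $v$, and verify optimality below.

The linearized moment equations are

$$L\dot\rho=\rho\dot x_0+(1-\rho)\dot x_1,\qquad \rho A_0\dot x_0=(1-\rho)A_1\dot x_1.\tag{9}$$

Consider a vector in the kernel of the Jacobian of the six equations at our solution. The variation $\dot y_0+\dot y_1x-\dot y_2\varphi(x)$ vanishes at $x_0$ and $x_1$. The slope equations then give

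$$y_2\varphi''(x_0)\dot x_0=A_0\dot y_2,\qquad y_2\varphi''(x_1)\dot x_1=-A_1\dot y_2 .$$

By (9), $\dot y_2=0$, and hence the whole vector is zero. The implicit function theorem gives a smooth solution for $(q,z)$ near $(q^0,0)$. Let $U(q,z)$ be the common value of $Eg(D)$ on $\Gamma$.

We check dual feasibility. Since $\varphi$ is superlinear, there is $K_1>x_1$ such that, for all these $(q,z)$,

$$g(x)<-4(\lambda+1)|\pi(q,x)-v|\qquad(x\ge K_1).$$

For such $x$, the bounds on $G'$ give $G(w+\pi-v)\ge G(w)+G'(w)g(x)$.

On $[0,K_1]$ we have $R_z(\pi-v)\ge g$, with equality only at $x_0,x_1$, after shrinking the neighborhood. Indeed, near these two points the difference is strictly convex and has a double zero. Elsewhere it is positive at $(q^0,0)$, and it remains positive by compactness.

Choose $K_0\ge|\pi-v|$ on $[0,\bar q]\times[0,K_1]$. Then (7) gives the lower bound in (8), and the two-point distribution gives the upper bound. At $z=0$, the same inequalities show that $U(q,0)=v(q)-v$ and that $F_q$ is unique.

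The function $g$ is tangent at both atoms and has constant expectation on $\Gamma$. Therefore $U$ can be differentiated in $q$ or $z$ with the two-point distribution held fixed. In particular, $v'(q)=b-(h+b)\rho$, which vanishes at $q^0$. Along the solutions with $z=0$, differentiation of the tangent intersection gives

$$(A_0+A_1)\dot q=\varphi''(x_0)(q-x_0)\dot x_0+\varphi''(x_1)(x_1-q)\dot x_1.\tag{10}$$

By (9) and (10), $\dot q>0$ implies $\dot x_0,\dot x_1,\dot\rho>0$. Thus $k>0$, and by concavity $q^0$ is the unique maximizer.

For type (MD), $\tau(q)=(h+b)(q-x_0)\sqrt{\rho(1-\rho)}>0$. For type (MV), $q=(x_0+x_1)/2$, so (3) gives $\tau(q)=|\bar m|\sigma>0$. This proves Lemma 2.1.

**Step 3: Maximization over $q$.** Fix a small closed interval $I\subset(0,\bar q)$ centered at $q^0$. For small $z$, the function $U(\cdot,z)$ has a unique maximizer $q(z)$ on $I$, which is interior and smooth in $z$. Put

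$$\Phi(z)=U(q(z),z),\qquad \tilde\Phi(z)=U(q^0,z),\qquad \ell(z)=\partial_qU(q^0,z).$$

Let $q\in[0,\bar q]\setminus I$, and let $q'$ be the nearer endpoint of $I$. Under $F_{q'}$, the expected profit is concave in the order and has derivative $v'(q')$ at $q'$. Hence $E\pi(q,D)\le v(q')<v$ under this distribution. For small $z$ it follows that $E\,R_z(\pi(q,D)-v)\le\Phi(z)$, uniformly in such $q$. Together with (7) and (8), this proves (4).

Taylor's formula about $q(z)$, with integral remainder, gives

$$\ell(z)=(q(z)-q^0)\,a_1(z),\qquad \Phi(z)-\tilde\Phi(z)=(q(z)-q^0)^2a_2(z),$$

where $a_1,a_2$ are smooth, $a_1(0)=k$ and $a_2(0)=k/2$. Take $\chi=a_2/a_1^2$. Also,

$$\partial_{z_j}U(q,0)=E_{F_q}(\pi(q,D)-v)^j/j!\,.$$

For $j=2$, this is $\frac12[\tau(q)^2+(v(q)-v)^2]$, which gives (5) and the value of $\partial_{z_2}\tilde\Phi(0)$.

For type (MV), under $F_q$ we have $\pi-v(q)=\bar m(D-\mu)$ and $E(D-\mu)^3=2\sigma^2(q-\mu)$. Since $v'(q^0)=0$, (6) follows. For uniformity, treat the data as further parameters in the implicit function theorem and take a finite cover of the compact set. □

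## Appendix 2

We now solve (M1) and (M2) up to an error $O(T^{-1/2})$. The data are as in Theorem 3.1 or 3.2, and $u\in\mathcal U(\lambda,B)$.

Expectations, infima and suprema preserve slopes between $1$ and $\lambda$, so every $V_n$ has such slopes. Since $|\pi(q,D)+hq|\le(|m|+h+b)D$, any order above $2\lambda(|m|+h+b)ED/h$ is worse than the order zero. Fix $\bar q$ above these bounds and above all $q_n^0$. Then

$$V_T(w)=(S_{T-1}\cdots S_0u)\Big(w+\sum_{n<T}v_n\Big),\tag{11}$$

and the same holds for $W_T$ with the operators $\tilde S_n$.

Choose a large number $t_0\ge\max\{1,\sup_n\tau_n^2\}$, and put $t_{n+1}=t_n+\tau_n^2$. In this appendix, constants depend only on the set of data, $\lambda$ and $B$. In particular, they do not depend on $n$, $u$ or $t_0$. The increments $\tau_n^2$ are bounded above and away from zero, so sums of powers of $t_n$ can be estimated by integrals.

**Step 1: Weighted estimates.** Let $\gamma_t$ be the centered normal density with variance $t$, and put $P_tg=\gamma_t*g$. Let $\kappa_a$ be the Cauchy density with scale $a$. Let $\nu$ be the total variation measure of $u'$, and define

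$$\omega_t=\kappa_{\sqrt t}*\nu .$$

The formula for $\kappa_a$ gives

$$\omega_t\le Bt^{-1/2},\quad |\omega_t'|\le B/t,\quad |\omega_t^{(j)}|\le C_jt^{-j/2}\omega_t,\quad \omega_t(x+y)\le2(1+y^2/t)\,\omega_t(x).\tag{12}$$

It also gives $M^{-1}\omega_t\le\omega_{M^2t}\le M\omega_t$ for $M\ge1$. Since $|\gamma_r^{(j)}|\le C_jr^{-j/2}\kappa_{\sqrt r}$ and $\kappa_a*\kappa_{a'}=\kappa_{a+a'}$, we obtain

$$|\gamma_r^{(j)}|*\omega_t\le C_jr^{-j/2}\omega_{t+r}.\tag{13}$$

For a sequence $g=(g_n)$ of smooth functions and a sequence $a=(a_n)$ of nonnegative numbers, write $g=\mathcal O(a)$ if

$$|g_n^{(j)}|\le C_j\,a_n\,t_n^{-j/2}\,\omega_{t_n}\qquad\text{for all }n,j\ge0.$$

We often write $t$ for $t_n$. Define $\mathcal Dg$ by

$$(\mathcal Dg)_0=0,\qquad (\mathcal Dg)_{n+1}=P_{\tau_n^2}(\mathcal Dg)_n+g_n,$$

so that $(\mathcal Dg)_n=\sum_{i<n}P_{t_n-t_{i+1}}g_i$. Then

$$g=\mathcal O(a)\quad\Longrightarrow\quad\mathcal Dg=\mathcal O\Big(\sum_{i<n}a_i\Big).\tag{14}$$

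To see this, differentiate the $i$th term $j$ times. If $t_{i+1}\le t_n/2$, put the derivatives on the normal density. Otherwise $t_i\ge t_n/4$, and we put them on $g_i$. In both cases (13) gives the bound $C_ja_it_n^{-j/2}\omega_{t_n}$.

**Step 2: Expansion of the operators.** Call a sequence $G=(G_n)$ *admissible* if $1/4\le G_n'\le\lambda+1$ and $G''=\mathcal O(1)$. Give $z_j=G^{(j)}/G'$ the weight $j-1$. A *monomial of weight $r\ge1$* is an expression $J(G)=G'\prod_iz_{j_i}$ with $j_i\ge2$ and $\sum_i(j_i-1)=r$. For admissible $G,\hat G$ with $G-\hat G=\mathcal O(a)$, we have

$$J(G)=\mathcal O(t^{-(r-1)/2}),\qquad J(G)-J(\hat G)=\mathcal O(a\,t^{-(r+1)/2}).\tag{15}$$

Indeed, $|G^{(j)}|\le C_j(\sqrt t\,\omega_t)t^{-(j-1)/2}$ for $j\ge2$, and $\sqrt t\,\omega_t\le B$. For $j\ge1$, the derivative $(G-\hat G)^{(j)}$ satisfies this bound with an extra factor $a/t$. Replacing the factors of $J$ one at a time proves the pointwise estimates. The derivative estimates follow because differentiation turns a monomial of weight $r$ into a combination of monomials of weight $r+1$.

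Let $\Phi_{n,4}$ be the sum of the terms of weight at most four in the Taylor series of $\Phi_n$. Put

$$N_n(G)=G'\Big[\Phi_{n,4}(z)-\frac{\tau_n^2}2z_2-\frac{\tau_n^4}8z_4\Big].$$

By Lemma A.1, the term of weight one cancels. Thus (15) gives

$$N(G)=\mathcal O(t^{-1/2}),\qquad N(G)-N(\hat G)=\mathcal O(a\,t^{-3/2}).\tag{16}$$

For admissible $G$ we have $|z|\le Ct_0^{-1/2}$, so (4) applies when $t_0$ is large. The error in (4) and the omitted part of $G'\Phi_n$ are at most $Ct^{-2}\omega_t$. By Taylor's formula and (12), so is the error in

$$P_{\tau_n^2}G_n\approx G_n+\frac{\tau_n^2}2G_n''+\frac{\tau_n^4}8G_n^{(4)}.$$

Consequently,

$$\big|S_nG_n-P_{\tau_n^2}G_n-N_n(G_n)\big|\le Ct_n^{-2}\omega_{t_n}.\tag{17}$$

**Step 3: An approximate solution.** Put $f_n=P_{t_n}u$. Then $1\le f_n'\le\lambda$ and $f''=\mathcal O(1)$. Define

$$G^0=f,\qquad G^{i+1}=f+\mathcal DN(G^i),\qquad i=0,1,2 .$$

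Inductively, (14) and (16) give $G^i-f=\mathcal O(t^{1/2})$. Hence $|(G^i-f)'|\le Ct_0^{-1/2}\le1/4$ for large $t_0$, and each $G^i$ is admissible. Two further applications of (14) and (16) give

$$G^2-G^1=\mathcal O\big(1+\log(t/t_0)\big),\qquad G^3-G^2=\mathcal O(t_0^{-1/2}).\tag{18}$$

We also need the error at $n=0$. We have $f_0-u=\frac12\int_0^{t_0}\gamma_r*u''\,dr$, and $\gamma_r\le C\sqrt{t_0/r}\,\kappa_{\sqrt{t_0}}$ for $r\le t_0$. Therefore, for an absolute constant $C_0$,

$$|u-f_0|\le C_0t_0\,\omega_{t_0}.\tag{19}$$

**Proposition A.1** *Let $t_0$ be sufficiently large. Let $g$ be a Lipschitz function with $|g-f_0|\le\beta\omega_{t_0}$, where $0\le\beta\le C_0t_0$. Then, for all $n$,*

$$\big|S_{n-1}\cdots S_0g-G_n^3\big|\le C\big(\beta+t_0^{-3/4}\big)\omega_{t_n}.$$

*The same holds for $\tilde S_n$, with $\tilde N$ and $\tilde G^i$ constructed from $\tilde\Phi_n$.*

*Proof* Put $\beta'=\beta+t_0^{-1/2}$ and $M=\max\{1,4C_0B\}$. Define the barrier

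$$Z_n=\beta M\,P_{t_n-t_0}\omega_{M^2t_0}+\beta'\big(\mathcal D(t^{-5/4}\omega_t)\big)_n .$$

It satisfies $Z_0\ge\beta\omega_{t_0}$ and

$$Z_{n+1}=P_{\tau_n^2}Z_n+\beta't_n^{-5/4}\omega_{t_n}.$$

The first term of $Z$ is $\mathcal O(\beta)$, by the argument for (14). By (12), its slope is at most $\beta B/(Mt_0)\le1/4$ in absolute value. The second term is $\mathcal O(\beta't_0^{-1/4})$, so its slope is at most $Ct_0^{-1/4}\le1/4$ in absolute value. Moreover, $Z''=\mathcal O(\beta'/t)=\mathcal O(1)$. Thus $G^3\pm Z$ are admissible, with constants independent of $t_0$.

By construction, $G^3_{n+1}=P_{\tau_n^2}G_n^3+N_n(G_n^2)$. By (18), $G^3\pm Z-G^2=\mathcal O(\beta')$. Since $t^{-2}\le\beta't^{-3/2}$, the estimates (16) and (17) yield

$$\big|S_n(G_n^3\pm Z_n)-G^3_{n+1}\mp P_{\tau_n^2}Z_n\big|\le C\beta't_n^{-3/2}\omega_{t_n}.$$

If $t_0\ge C^4$, the right-hand side is at most $\beta't_n^{-5/4}\omega_{t_n}$. Hence

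$$S_n(G_n^3+Z_n)\le G^3_{n+1}+Z_{n+1},\qquad S_n(G_n^3-Z_n)\ge G^3_{n+1}-Z_{n+1}.$$

Since $G^3_0=f_0$ and the operators are monotone, induction gives $|S_{n-1}\cdots S_0g-G_n^3|\le Z_n$. Finally, $Z_n\le C(\beta+t_0^{-3/4})\omega_{t_n}$. The proof for $\tilde S_n$ is identical. □

## Appendix 3

*Proof of Theorem 3.1* By (6), the Taylor series of $\ell_n$ begins with a part of weight two, $c_nz_3+c_n'z_2^2$, where $c_n\ne0$. By (5),

$$N_n(G)-\tilde N_n(G)=Q_n(G):=\frac{G'}{2k_n}\big(c_nz_3+c_n'z_2^2\big)^2,$$

which has weight four. We have

$$G^{i+1}-\tilde G^{i+1}=\mathcal D\big[N(G^i)-N(\tilde G^i)\big]+\mathcal DQ(\tilde G^i).\tag{20}$$

By (15), $Q(\tilde G^i)=\mathcal O(t^{-3/2})$. Starting from $G^0=\tilde G^0$, and using (14) and (16), we obtain

$$G^i-\tilde G^i=\mathcal O(t_0^{-1/2}),\qquad i\le3.\tag{21}$$

(i) Fix a sufficiently large $t_0$. By (19), Proposition A.1 applies to $g=u$ with $\beta=C_0t_0$. With (11) and (21), it gives

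$$\sup_w\Delta_T(w)\le Ct_0\sup\omega_{t_T}\le Ct_0B\,t_T^{-1/2}.$$

Since $t_T\ge T\inf_n\tau_n^2$, the claim follows.

(ii) Construct $f$ from $u_\lambda$, and take $g=f_0=P_{t_0}u_\lambda$ as the newsvendor's utility function. It is concave and belongs to $\mathcal U(\lambda,\lambda-1)$.

By (16) and (21), $N(G^2)-N(\tilde G^2)=\mathcal O(t_0^{-1/2}t^{-3/2})$. By (15), $Q(\tilde G^2)-Q(f)=\mathcal O(t^{-2})$. Hence (20) gives

$$G^3-\tilde G^3=\mathcal DQ(f)+\mathcal O(t_0^{-1}).$$

Proposition A.1 with $\beta=0$ now yields

$$\Delta_T(-Tv)\ge(\mathcal DQ(f))_T(0)-Ct_0^{-3/4}t_T^{-1/2}.\tag{22}$$

Let $H=P_1u_\lambda$. By homogeneity, $f_n(x)=\sqrt{t_n}\,H(x/\sqrt{t_n})$, so

$$Q(f_n)(x)=t_n^{-2}\,Q(H)(x/\sqrt{t_n}).$$

We have $H''(x)=-(\lambda-1)\gamma_1(x)$ and $H'''(x)=(\lambda-1)x\gamma_1(x)$. The coefficient of $z_3$ in $Q$ is nonzero, so the nonnegative function $Q(H)$ is positive for large $x$. Fatou's lemma gives

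$$\liminf_{T\to\infty}\sqrt{t_T}\,(\mathcal DQ(f))_T(0)\ge\gamma_1(0)\int Q(H)\,dx\ \sum_{i\ge0}t_i^{-3/2}\ge c_*t_0^{-1/2},$$

where $c_*>0$ does not depend on $t_0$. For large $t_0$, this exceeds the term $Ct_0^{-3/4}$ in (22). □

*Proof of Theorem 3.2* Fix $t_0$ as in Proposition A.1, and now allow constants to depend on it. By (5) and (15),

$$N(f)-\tilde N(f)=\Lambda\frac{\tau^2}2\frac{(f'')^2}{f'}+\mathcal O(t^{-1}).$$

By (18), replacing $G^3_T,\tilde G^3_T$ with $G^1_T,\tilde G^1_T$ costs $O(T^{-1/2}\log T)$. Proposition A.1 and (14) therefore give

$$\Delta_T(w)=\Lambda\Big(\mathcal D\Big[\frac{\tau^2}2\frac{(f'')^2}{f'}\Big]\Big)_T(w+Tv)+O\Big(\frac{\log T}{\sqrt T}\Big).\tag{23}$$

Put $\eta(x)=x\log x$, $P=P_{\tau^2}$ and $e_n=P_{t_n}\eta(u')-\eta(f_n')$. Taylor's formula and (12) give, with errors at most $Ct_n^{-3/2}\omega_{t_n}$,

$$P\eta(f_n')\approx\eta(f_n')+\frac{\tau^2}2\Big(\eta'(f_n')f_n'''+\frac{(f_n'')^2}{f_n'}\Big),\qquad \eta(Pf_n')\approx\eta(f_n')+\frac{\tau^2}2\eta'(f_n')f_n''' .$$

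The difference of the two left-hand sides is $e_{n+1}-Pe_n$. Iterating and using (13), we get

$$e_T=P_{T\tau^2}e_0+\Big(\mathcal D\Big[\frac{\tau^2}2\frac{(f'')^2}{f'}\Big]\Big)_T+O(T^{-1/2}).$$

Both $u'$ and $\eta(u')$ have bounded variation. Applying $P_{t_0}$ changes each of them by at most $C\sqrt{t_0}$ in $L^1$, so $\|e_0\|_1\le C\sqrt{t_0}$. Hence $\|P_{T\tau^2}e_0\|_\infty=O(T^{-1/2})$.

Since $\|\gamma_{t_T}-\gamma_{T\tau^2}\|_1=O(1/T)$, we also have

$$e_T(w+Tv)=\operatorname{Ent}(u'(X))+O(1/T).$$

Substitution in (23) proves the expansion.

For type (MV), $\tau(\cdot)$ is constant, so $\Lambda=0$. For type (K), we have $\tau(q)^2=(p-s)^2\operatorname{Var}\min\{q,D\}$ and

$$\frac d{dq}\operatorname{Var}\min\{q,D\}=2(1-F(q))\,E(q-D)_+ .$$

With $k=(p-s)F'(q^0)$, this gives (1). □

*Proof of Corollary 3.1* Both recursions map an exponential utility function to a translate of itself. The difference of the certainty equivalents is therefore $T$ times the one-period difference. By Jensen's inequality, orders above $(p-s)ED/h$ are worse than the order zero, so the relevant profits are bounded independently of $a$.

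Take $G(y)=(1-e^{-ay})/a$. For small $a$, modify it outside a sufficiently large fixed interval so that $1/4\le G'\le2$. Lemma A.1, at $w=0$ and with $z_j=(-a)^{j-1}$, gives

$$SG(0)-\tilde SG(0)=\chi(z)\ell(z)^2+O(a^5),\qquad \ell(z)=-a\tau\tau'(q^0)+O(a^2).$$

Both claims follow because $(G^{-1})'=1+O(a)$ on the relevant range. □

## Appendix 4

*Proof of Theorem 3.3* If $\varphi$ is quadratic, the data are of type (MV), and Theorem 3.1 applies.

Conversely, suppose that the gap always vanishes. By Theorem 3.2 with $w=-Tv$, we have $\tau'(q^0)=0$ for all data. Every choice of $0<x_0<x_1$ and $\theta\in(0,1)$ defines data of type (MD), with $\mu$ and $d$ taken from the corresponding two-point distribution.

Use the notation of Appendix 1, and put $\alpha=A_1/(A_0+A_1)=(q-x_0)/L$. Parametrize the distributions $F_q$ by $\rho$. At $\rho=\theta$, (9) gives

$$\dot x_0=\frac{L\alpha}\theta,\qquad \dot x_1=\frac{L(1-\alpha)}{1-\theta}.$$

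Differentiating $\tau=(h+b)(q-x_0)\sqrt{\rho(1-\rho)}$ and using (10), we obtain

$$\frac{\dot\tau}\tau=\frac1\theta\Big[\frac{\varphi''(x_0)L\alpha}{A_0+A_1}-\frac12\Big]+\frac1{1-\theta}\Big[\frac{\varphi''(x_1)L(1-\alpha)^2}{\alpha(A_0+A_1)}-\frac12\Big].$$

The brackets do not depend on $\theta$, so both vanish. The first gives

$$\varphi''(x_0)\big[(x_1-x_0)\varphi'(x_1)-\varphi(x_1)+\varphi(x_0)\big]=\tfrac12\big(\varphi'(x_1)-\varphi'(x_0)\big)^2 .$$

Differentiate in $x_1$ and divide by $\varphi''(x_1)>0$. Then

$$\varphi'(x_1)=\varphi'(x_0)+\varphi''(x_0)(x_1-x_0)\qquad\text{for all }0<x_0<x_1 .$$

Hence $\varphi$ is quadratic. □

## Appendix 5

*Proof of Theorem 3.4* Since $u_\lambda(x)\le x$, we have $W_T(w)\le V_T(w)\le w+Tv$. For the reverse inequality, we use a truncated version of Lundberg's exponential bound from ruin theory.

Write $\pi=\pi(q^0,D)$ and $r=\sqrt{(q^0-\mu)^2+\sigma^2}$. The lower atom of Scarf's distribution is $x_0=q^0-r>0$, and $\pi(q^0,x_0)=v-\delta$. Put

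$$Y=v-\delta-\pi=(p-s)\big(x_0-\min\{q^0,D\}\big).$$

Then $|Y|\le K$, and $\delta\le(p-s)r\le K$. For every $F\in\Gamma$ we have $E(D-q^0)^2=r^2$, so (3) gives

$$E\pi-v=\frac{p-s}{4r}E\big(|D-q^0|-r\big)^2\ge\frac{EY_+^2}{4K}.\tag{24}$$

In particular, $EY\le-\delta$. Let $\vartheta=\delta/(4K^2)$. Since $|2\vartheta Y|\le1/2$,

$$Ee^{2\vartheta Y}\le1-2\vartheta\delta+4\vartheta^2K^2=1-\vartheta\delta .$$

Define $\psi(y)=(e^{\vartheta y}-1)_+$. It satisfies $\psi(y+Y)\le e^{\vartheta Y}\psi(y)+\psi(Y)$ and $\psi(Y)\le2\vartheta Y_+$. The Minkowski and Cauchy–Schwarz inequalities give

$$E\psi(y+Y)^2\le\Big(\sqrt{1-\vartheta\delta}\,\psi(y)+2\vartheta\sqrt{EY_+^2}\Big)^2\le\psi(y)^2+\frac{EY_+^2}{K^2}.\tag{25}$$

Now put

$$L_n(w)=w+nv-\frac K4\,\psi\big(w_\lambda-w-n(v-\delta)\big)^2 .$$

By (24) and (25), $E\,L_n(w+\pi)\ge L_{n+1}(w)$ for every $F\in\Gamma$.

For $y\ge0$, we have $\psi(w_\lambda+y)\ge(e^{\vartheta w_\lambda}-1)(1+\vartheta y)$. Hence

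$$\frac K4\psi(w_\lambda+y)^2\ge K\vartheta\,(e^{\vartheta w_\lambda}-1)^2y=(\lambda-1)y ,$$

which shows that $L_0\le u_\lambda$. Induction in (M2) gives $W_T\ge L_T$. If $w+T(v-\delta)\ge w_\lambda$, then $L_T(w)=w+Tv$. □

## References

1. Kahneman, D., Tversky, A.: Prospect theory: an analysis of decision under risk. *Econometrica* **47**, 263–291 (1979)
2. Benartzi, S., Thaler, R.H.: Myopic loss aversion and the equity premium puzzle. *Q. J. Econ.* **110**, 73–92 (1995)
3. Eeckhoudt, L., Gollier, C., Schlesinger, H.: The risk-averse (and prudent) newsboy. *Manag. Sci.* **41**, 786–794 (1995)
4. Schweitzer, M.E., Cachon, G.P.: Decision bias in the newsvendor problem with a known demand distribution: experimental evidence. *Manag. Sci.* **46**, 404–420 (2000)
5. Chen, X., Sim, M., Simchi-Levi, D., Sun, P.: Risk aversion in inventory management. *Oper. Res.* **55**, 828–842 (2007)
6. Scarf, H.: A min-max solution of an inventory problem. In: Arrow, K., Karlin, S., Scarf, H. (eds.) *Studies in the Mathematical Theory of Inventory and Production*, pp. 201–209. Stanford University Press, Stanford (1958)
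7. Gallego, G., Moon, I.: The distribution free newsboy problem: review and extensions. *J. Oper. Res. Soc.* **44**, 825–834 (1993)
8. Yu, H., Zhai, J., Chen, G.-Y.: Robust optimization for the loss-averse newsvendor problem. *J. Optim. Theory Appl.* **171**, 1008–1032 (2016)
9. Natarajan, K., Zhou, L.: A mean-variance bound for a three-piece linear function. *Probab. Eng. Inf. Sci.* **21**, 611–621 (2007)
10. Han, Q., Du, D., Zuluaga, L.F.: A risk- and ambiguity-averse extension of the max-min newsvendor order formula. *Oper. Res.* **62**, 535–542 (2014)
11. Li, J.Y.-M., Mao, T., Valimoradi, R.: Reconciling risk-aversion paradoxes in the distribution-free newsvendor problem: Scarf's rule meets dual utility. arXiv:2507.10735 (2025)
12. Li, Z., Peng, Y., Shao, H., Teo, C.-P.: The geometry of worst-case distributions: distorted utilities under moment ambiguity. arXiv:2606.24294 (2026)
13. Xin, L., Goldberg, D.A.: Time (in)consistency of multistage distributionally robust inventory models with moment constraints. *Eur. J. Oper. Res.* **289**, 1127–1141 (2021)
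14. Chen, X., Sun, P.: Optimal structural policies for ambiguity and risk averse inventory and pricing models. *SIAM J. Control Optim.* **50**, 133–146 (2012)
15. Chen, Z., Epstein, L.G., Zhang, G.: A central limit theorem, loss aversion and multi-armed bandits. *J. Econ. Theory* **209**, 105645 (2023)
16. Chen, Z., Epstein, L.G., Zhang, G.: Approximate optimality and the risk/reward tradeoff in a class of bandit problems. arXiv:2210.08077 (2022)
17. Barles, G., Souganidis, P.E.: Convergence of approximation schemes for fully nonlinear second order equations. *Asymptot. Anal.* **4**, 271–283 (1991)
18. Kleer, P., van Leeuwaarden, J.S.H., Verseveldt, B.: Distribution-free expectation operators for robust pricing and stocking with heavy-tailed demand. arXiv:2409.17962 (2024)
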